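# Slow Switching Can Destabilize Open Multi-agent Systems with Edge Offsets over Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of open multi-agent systems is commonly certified by a sufficiently long dwell time between topology changes. We show that this principle fails for edge-based agreement on digraphs when each edge stores an offset set at its creation. Four cooperative agents already diverge under arbitrarily slow periodic switching. Our main result needs no adversarial schedule. Consider any strongly connected, structurally balanced digraph whose edges split into short directed cycles and which can be laid out in the plane with bounded range and density. At each switching instant, re-create one uniformly random edge with zero error. If the network is large enough, then for all sufficiently long dwell times the edge states grow exponentially with probability one, from almost every initial state. In contrast, with unit gains and bounded errors on new edges, every signed digraph is practically stable in mean square under Poisson renewals with mean edge lifetime below $1+\sqrt3$. The bound depends on the in-degree but not on the network size.

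**Index Terms.** Open multi-agent systems, signed digraphs, edge Laplacian, dwell time, almost sure instability.

## I. Introduction

In an open multi-agent system (OMAS), agents and links come and go while the protocol runs. A new link must be initialized, and often this means recording a reference value. A robot that acquires a neighbor may hold the displacement it has just measured. In bittide clock synchronization, each directed link has a buffer whose occupancy is measured against a stored offset [1]. In both cases an agent acts on a sum of edge errors, each measured from its own reference.

OMAS have been analyzed through gossip models [2] and through stability notions for states of varying dimension [3]. Xue et al. [4] represent them as switched systems and obtain practical stability under an average dwell-time condition. This method was combined with edge-based agreement [5] in [6], [7], and extended to undirected signed graphs [8] in [9]. Sekercioglu, Fontan and Dimarogonas [10] treat signed digraphs with several leader groups, using the spectral theory of [11]. They split the edge state into a component in the null space of the edge Laplacian and a synchronization error. They prove that the error is practically stable under slow switching, provided that the additive term in its jumps is bounded.

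In these dwell-time results, slower switching is always safe. However, the null-space component does not decay between switches, and each switch feeds part of it into the synchronization error. Without offsets, a maximum principle keeps this loop from amplifying. With offsets, it is natural to ask whether small errors on new edges and a long dwell time still suffice.

In this paper we show that they do not, and that for a broad class of networks the failure is typical.

1. Four cooperative agents, cycling through four digraphs that each contain a spanning tree, diverge exponentially for every sufficiently long dwell time (Theorem 2).
2. Every sufficiently large two-dimensional network that is strongly connected, structurally balanced and made of short cycles diverges almost surely when single random edges are renewed slowly enough (Theorem 3). The growth rate per renewal of the whole edge set can be made arbitrarily large by increasing the size. Random replacement of relay agents has the same effect (Corollary 1).
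3. With unit gains, fast Poisson renewal gives a size-independent mean-square bound on every signed digraph of bounded in-degree. On acyclic digraphs, and on some unbalanced ones, any renewal rate does (Theorem 4).

These results do not contradict [10], where all offsets vanish. They show that its bounded-jump hypothesis cannot be deduced from bounded initialization of new edges once offsets are present.

Several related effects are known. Inconsistent references cause steady motion in formations [12]. Additive noise gives a variance that grows with size in dimensions one and two, although each network remains stable [13]. High-order consensus can lose stability at scale [14], and random links with delays can cause mean-square instability [15]. Here the agents are single integrators without delay, and almost every sample path diverges.

The last point is the technical difficulty, since a second moment may grow while almost every path decays. We construct a Lyapunov function whose *logarithm* has positive drift. The underlying idea, that a logarithm drifts upward when the noise is spread over enough directions, is classical [16], [17]. We obtain these directions from the recurrence of the square lattice [18], used at many separated scales, and add a nonconvex term that compensates for near-cancellations. Decompositions into short cycles are borrowed from centered random walks [19]. Theorem 4 combines the usual mean-square small-gain argument [20] with an energy identity for signed edge Laplacians.

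## II. Preliminaries

*Notation:* $|\cdot|$ is the Euclidean or Hilbert norm, $|\cdot|_\infty$ is the maximum norm, and both also denote the induced operator norms. $\mathbf 1_k$ is the $k$th unit vector, $\mathbf 1$ is the all-ones vector, and $y_+=\max\{y,0\}$.

### A. Signed digraphs

A signed digraph $\mathcal G$ has $N$ nodes and $M\ge1$ edges, without self-loops or repeated edges. Edge $k$ has a sender $j_k$, a receiver $i_k$ and a sign $s_k=\pm1$. A two-way link consists of two edges. The largest in-degree is $d$. Define
$$(Bx)_k=x_{i_k}-s_kx_{j_k},\qquad (He)_i=\sum_{k:\,i_k=i}e_k .$$
Agent $i$ has gain $1/\mu_i>0$, and $D=\operatorname{diag}(\mu)$. The Laplacian and the edge Laplacian are
$$L=D^{-1}HB,\qquad L_e=BD^{-1}H. \tag{1}$$
For unit gains, these are the matrices of [10] up to the sign convention for edges.

The digraph is *cooperative* if all signs are positive. It is *structurally balanced* (SB) if $s_k=\sigma_{i_k}\sigma_{j_k}$ for some $\sigma\in\{\pm1\}^N$. The gauge transformation $x_i\mapsto\sigma_ix_i$, $e_k\mapsto\sigma_{i_k}e_k$ makes an SB digraph cooperative [8], and we always apply it. The digraph is *degree-balanced* if in-degree equals out-degree at every node.

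### B. Equilibria of the edge dynamics

We recall that, on a cooperative digraph containing a directed spanning tree, every solution of $\dot u=-Lu$ converges exponentially to a multiple of $\mathbf 1$ [21].

**Lemma 1.** *Let $\mathcal G$ be cooperative and contain a directed spanning tree. Then*
$$\mathcal N:=\ker L_e=\{p: Hp=v\mu\text{ for some }v\in\mathbb R\},$$
*and $\exp(-tL_e)$ converges to the projection $\Pi$ onto $\mathcal N$ along $\operatorname{range}B$.*

*Proof.* The first claim follows from $\ker B=\operatorname{span}\mathbf 1$. If $\dot e=-L_ee$, then $u=-D^{-1}He$ satisfies $\dot u=-Lu$, so $\dot e=Bu$ decays exponentially. Hence $e(t)$ converges to a point of $\mathcal N\cap(e(0)+\operatorname{range}B)$.

Finally, suppose $Bx\in\mathcal N$, so that $Lx=v\mathbf 1$. Evaluating at a largest and a smallest entry of $x$ gives $v=0$. Thus $x$ is constant and $Bx=0$. ∎

We write $q_k=\Pi\mathbf 1_k$ for the equilibrium reached from a unit error on edge $k$.

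**Lemma 2.** *Let $\mathcal G$ be cooperative, strongly connected and degree-balanced, and let $\bar\mu=\sum_i\mu_i$. Then*
$$Hq_k=\mu/\bar\mu,\qquad |q_k|_\infty\le2,\qquad 1-\Pi_{kk}\ge\frac{\mu_{j_k}}{d\bar\mu}. \tag{2}$$

*Proof.* Write $q_k=\mathbf 1_k-Bg$, $i=i_k$ and $j=j_k$. Degree balance gives $\mathbf 1^\top HB=0$, which proves the first claim. Thus $HBg=\mathbf 1_i-\mu/\bar\mu$.

For $y\in\mathbb R$, let $U=\{a:g_a>y\}$, and let $\partial U$ be the set of edges with exactly one end in $U$. By degree balance,
$$\sum_{k'\in\partial U}|g_{j_{k'}}-y|=\sum_{a\in U}(HBg)_a\le1 .$$
If $g$ differs at the ends of $k'$, let $y$ approach $g_{i_{k'}}$ from between the two values. This gives $|Bg|_\infty\le1$ and the second claim.

At a maximum of $g$ the entry of $HBg$ is nonnegative, so the maximum is at $i$. Consequently $\mu_j/\bar\mu=-(HBg)_j\le d(g_i-g_j)=d(1-\Pi_{kk})$. ∎

## III. Model and Problem Formulation

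Consider the agents
$$\dot x_i=-\frac1{\mu_i}\sum_{k:\,i_k=i}e_k,\qquad e_k=x_{i_k}-s_kx_{j_k}-o_k . \tag{3}$$
The receiver sets the offset $o_k$ when edge $k$ is created and keeps it while the edge exists. Agents and edges are added or removed at instants $t_1<t_2<\cdots$, with $t_0=0$. In mode $\phi$, the edge states obey
$$\dot e=-L_{e,\phi}\,e,\qquad e(t_l^+)=\Xi\, e(t_l^-)+\Phi_l . \tag{4}$$
The $0$–$1$ matrix $\Xi$ depends on the transition. It retains surviving edges and discards removed ones. The vector $\Phi_l$ contains the initial errors of the new edges, so $\Phi_l=0$ means that each new offset equals the current measurement.

System (4) has the form of [9, Eq. (18)], but its state is not confined to $\operatorname{range}B$. In the terminology of [10], $\Pi e$ is the weighted edge average and $\bar e=(I-\Pi)e$ is the synchronization error.

The mildest topology change is a *renewal*, in which one edge is removed and immediately re-created. The graph is unchanged, and $\Xi=\Xi_k:=I-\mathbf 1_k\mathbf 1_k^\top$. Under *random renewals*, the edges $k_1,k_2,\dots$ renewed at $t_1,t_2,\dots$ are independent and uniform, and $\Phi_l=\varphi_l\mathbf 1_{k_l}$.

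Our instability theorem concerns the following networks, where $b\ge2$ is an integer.

**Assumption 1.**

1. $\mathcal G$ is strongly connected and SB, and $1\le\mu_i\le b$.
2. Its edges can be partitioned into directed cycles of length at most $b$.
3. Each node has a cell $z_i\in\mathbb Z^2$. A cell holds at most $b$ nodes, and $|z_{i_k}-z_{j_k}|_\infty\le1$ for every edge.

Item 2 holds whenever all links are two-way. It also holds for one-way networks such as the cyclically oriented triangular torus. Item 3 describes a deployment in the plane with bounded range and density; the cells are labels, unrelated to the states $x_i$. Rings and two-dimensional tori satisfy it after folding. The assumption implies degree balance and $d\le9b$.

We ask whether bounded $\Phi_l$ and sufficiently long intervals $t_{l+1}-t_l$ keep the solutions of (4) bounded.

## IV. A Logarithmic Lyapunov Inequality for Directed Edge Laplacians

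Assumption 1 holds throughout this section, and $K$ denotes constants depending only on $b$. If edge $k$ is renewed with zero error at an equilibrium $p\in\mathcal N$, the network settles at
$$p^k:=\Pi\Xi_kp=p-p_kq_k . \tag{5}$$
The $k$th entry of $p^k$ is $(1-\Pi_{kk})p_k$. By (2), the map $p\mapsto p^k$ is therefore injective on $\mathcal N$.

For a cycle $C$ of the partition, define its *mismatch* $m_C(e)=\sum_{k\in C}e_k$. It vanishes on $\operatorname{range}B$. Thus, if $C_k$ is the cycle containing $k$, then $m_C(q_k)$ equals one for $C=C_k$ and zero otherwise.

Choose one node on each cycle, and let $\hat z_k$ be the cell of the node chosen on $C_k$. Then $|\hat z_k-z_{i_k}|_\infty\le b$. If $Hp=v\mu$, then for every $f:\mathbb Z^2\to\mathbb R$,
$$\sum_kp_kf(\hat z_k)=v\sum_i\mu_if(z_i)+\sum_kp_k\big[f(\hat z_k)-f(z_{i_k})\big]. \tag{6}$$
This is a Gauss law, with mismatches as charges and edge states as their field. We draw two consequences.

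**Lemma 3.** *For every edge $k$ and $1\le r\le\sqrt N/(5b)$, there is a set $S$ of at most $Kr^2$ edges with $\sum_{k'\in S}|\Pi_{k'k}|\ge r/(2b)$.*

*Proof.* Apply (6) to $p=q_k$ and $f(z)=(r-|z-\hat z_k|_\infty)_+$. The left side equals $r$. Since $v\le1/N$, the first term on the right is at most $b^2(2r+1)^2r/N\le r/2$. Each bracket has modulus at most $b$, and at most $Kr^2$ brackets are nonzero. ∎

**Lemma 4.** *For every $\varepsilon>0$ there are $\Lambda$ and $N_1$, depending only on $b$ and $\varepsilon$, with the following property. If $N\ge N_1$, there is a linear map $W:\mathbb R^M\to\ell_2(\mathbb Z^2)$ such that*
$$WB=0,\qquad 1\le|W\mathbf 1_k|\le2\ \ \forall k,\qquad |W|\le\Lambda,\qquad |Wp|\le\varepsilon|p|\ \ \forall p\in\mathcal N. \tag{7}$$

*Proof.* Let $\Delta\ge0$ be the Laplacian of $\mathbb Z^2$. For $\lambda>0$, every diagonal entry of $(\Delta+\lambda)^{-1}$ equals
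$$g_\lambda=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\xi}{\lambda+4-2\cos\xi_1-2\cos\xi_2},$$
which tends to infinity as $\lambda\downarrow0$. Put $F(z)=\frac32g_\lambda^{-1/2}(\Delta+\lambda)^{-1/2}\mathbf 1_z$, so that $|F(z)|=3/2$. Define
$$\bar F=\frac1{\bar\mu}\sum_i\mu_iF(z_i),\qquad We=\sum_ke_k\big(F(\hat z_k)-\bar F\big).$$
Since $We$ depends only on the mismatches of $e$, we have $WB=0$.

For a unit vector $h$, the function $f(z)=\langle F(z),h\rangle$ satisfies
$$\langle f,\Delta f\rangle\le\frac9{4g_\lambda},\qquad |f|^2\le\frac9{4\lambda g_\lambda}.$$
By Cauchy–Schwarz, $|\langle\bar F,h\rangle|\le K|f|/\sqrt N$. Each cell equals $\hat z_k$ for at most $K$ edges, and $M\le9bN$. Hence $|W^*h|\le K|f|$.

Next, apply (6) to $f-\langle\bar F,h\rangle$. The term containing $v$ vanishes, so for $p\in\mathcal N$,
$$|\langle Wp,h\rangle|\le|p|\Big(\sum_k[f(\hat z_k)-f(z_{i_k})]^2\Big)^{1/2}\le K|p|\,\langle f,\Delta f\rangle^{1/2}.$$
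For the last inequality, join $\hat z_k$ to $z_{i_k}$ by a lattice path of length at most $2b$, and note that each lattice edge lies on at most $K$ such paths.

Choose $\lambda$ so that the right side is at most $\varepsilon|p|$. This fixes $\Lambda$. Then choose $N_1$ so that $|\bar F|\le1/2$. ∎

We can now construct the Lyapunov function.

**Theorem 1.** *For every $b\ge2$ and $\Gamma>0$ there is $N_0$ with the following property. Under Assumption 1 with $N\ge N_0$, there is a continuous, positive definite function $V$ on $\mathcal N$, homogeneous of degree two, such that*
$$\sum_{k=1}^M\ln\frac{V(p^k)}{V(p)}\ge\Gamma\qquad\text{for all }p\in\mathcal N\setminus\{0\}. \tag{8}$$

*Proof.* Fix an integer $J$ such that $A:=\frac12\ln J-144$ satisfies $(A-1)/3-4\ge\Gamma$. In particular $\ln J>288$. Let $\alpha=1/(4\sqrt J)$. A constant $\eta\in(0,\alpha/(2b))$, depending only on $b$ and $J$, is specified in Step 4. Define $\beta$ by $1/\beta=2J+2\ln(1/\eta)$.

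Apply Lemma 4 successively to obtain $W_1,\dots,W_J$, with parameters satisfying
$$\varepsilon_n\le\frac1J,\qquad 4J\varepsilon_n\sum_{n'<n}\Lambda_{n'}\le\sqrt\beta . \tag{9}$$
Set $V=V_0+Z$, where
$$V_0(p)=|p|_\infty^2+\sum_{n=1}^J|W_np|^2,\qquad Z(p)=\frac1{b^2}\max_{C\ne C'}|m_C(p)\,m_{C'}(p)| .$$
Then $\sqrt{V_0}$ is a norm, $Z(p)\le|p|_\infty^2$, and $V(p)\le3|p|^2$ on $\mathcal N$. Normalize $V(p)=1$, so that $|p|_\infty\le1$, $V_0(p)\ge1/2$ and $|p|^2\ge1/3$.

*Step 1: Effect of one renewal.* Choose an edge $k_*$ with $|p_{k_*}|=|p|_\infty$. Let $\chi_k\in\{0,1\}$ indicate membership in a fixed pair of cycles attaining $Z(p)$. Put
$$\zeta_k=\big(Z(p^k)-Z(p)\big)_+\le|p^k|_\infty^2\le9 .$$
A renewal changes only the mismatch of its own cycle. Therefore $Z(p^k)\ge Z(p)+\zeta_k-\chi_k|p_k|/b$.

Bound $|p^k|_\infty$ below by the modulus of its $k_*$th entry, and use $W_nq_k=W_n\mathbf 1_k$. This gives
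$$V(p^k)\ge1-2p_kc_k+Jp_k^2+\zeta_k, \tag{10}$$
where
$$c_k=p_{k_*}\Pi_{k_*k}+\frac{\chi_k\operatorname{sign}p_k}{2b}+\sum_{n=1}^J(W_n^*W_np)_k . \tag{11}$$
Since $\Pi p=p$ and $\sum_k\chi_k\le2b$,
$$\sum_kp_kc_k\le V_0(p)+1\le2 . \tag{12}$$

*Step 2: Edges with $|c_k|\le6$.* Put $y=Jp_k^2$ and $\omega=2p_kc_k/(1+y)$. Then $|\omega|\le6/\sqrt J\le1/2$ and $\omega^2\le144p_k^2$. Using $\ln(1-\omega)\ge-\omega-\omega^2$, we obtain
$$\ln(1-2p_kc_k+y)+2p_kc_k\ge\ln(1+y)-12|p_k|\frac y{1+y}-144p_k^2 .$$

The middle term has modulus at most $\frac12\ln(1+y)$. For $|p_k|\le1/24$, this follows from $y/(1+y)\le\ln(1+y)$. Otherwise it follows from $\ln(1+J/576)\ge24$.

By concavity, $\ln(1+y)\ge p_k^2\ln J$. The right side of (10) is at most $3J$, so the term $\zeta_k$ adds at least $\zeta_k/(3J)$ to its logarithm. Hence
$$\ln V(p^k)+2p_kc_k\ge Ap_k^2+\frac{\zeta_k}{3J}. \tag{13}$$

*Step 3: The other edges are few.* Let $n_*$ be the largest $n$ with $\varepsilon_n|p|>1/(4J)$, or zero if there is none. In (11), the first two terms contribute at most $9/4$ in modulus. The term $n=n_*$ contributes at most $2$. By (7), the terms $n>n_*$ together contribute at most $1/2$.

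Thus $|c_k|>6$ forces the $k$th entry of $\sum_{n<n_*}W_n^*W_np$ to exceed one in modulus. There are no such edges if $n_*\le1$. Otherwise, by (9), their number is at most
$$\Big(\sum_{n<n_*}\Lambda_n\Big)^2\le\frac{\beta}{(4J\varepsilon_{n_*})^2}\le\beta|p|^2 .$$

Let $\ell_k=\big(\ln(\eta^2/V(p^k))\big)_+$. For every edge,
$$\ln V(p^k)\ge2\ln\eta-\ell_k,\qquad |2p_kc_k|\le6+4\sqrt J\le J,$$
and the right side of (13) is at most $J$. So (13) holds on the exceptional edges after subtracting $1/\beta+\ell_k$ from its right side. Summing over all edges and using (12),
$$\sum_k\ln V(p^k)\ge(A-1)|p|^2-4+\frac1{3J}\sum_k\zeta_k-\sum_k\ell_k . \tag{14}$$

*Step 4: Near-cancellations.* It remains to show that $\sum_k\zeta_k\ge3J\sum_k\ell_k$. Let $k$ minimize $V(p^k)$ and put $\varrho=\sqrt{V(p^k)}$. We may assume $\varrho<\eta$.

Since $p=p^k+p_kq_k$ and $V_0(q_k)\le4(J+1)$, the triangle inequality gives $|p_k|\ge\alpha$. Moreover $|p^k|_\infty\le\varrho$, so
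$$|m_{C_k}(p)|>\alpha/2,\qquad |m_C(p)|\le b\varrho<\alpha/2\quad(C\ne C_k).$$
The same reasoning applies to every edge $k'$ with $\ell_{k'}>0$. All such edges therefore lie on $C_k$, and
$$\sum_{k'}\ell_{k'}\le2b\ln(1/\varrho). \tag{15}$$

For $k'\notin C_k$, we have
$$b^2Z(p^{k'})\ge|m_{C_k}(p)|\,(|p_{k'}|-b\varrho),\qquad b^2Z(p)\le|m_{C_k}(p)|\,b\varrho .$$
Also $|p_{k'}|\ge\alpha|\Pi_{k'k}|-\varrho$. Since $\zeta_{k'}\ge0$, it follows that
$$\zeta_{k'}\ge\frac{\alpha}{2b^2}\big(\alpha|\Pi_{k'k}|-3b\varrho\big).$$

By (2), $\varrho\ge(1-\Pi_{kk})|p_k|\ge\alpha/(9b^2N)$. Hence $r=\varrho^{-1/3}$ is admissible in Lemma 3 once $N$ exceeds a constant depending on $b$ and $J$. Summing over $S\setminus C_k$ gives
$$\sum_{k'}\zeta_{k'}\ge\frac{\alpha}{2b^2}\left[\alpha\Big(\frac{\varrho^{-1/3}}{2b}-2b\Big)-3bK\right].$$
Choose $\eta$ so small that this exceeds $6Jb\ln(1/\varrho)$ for all $\varrho<\eta$. The choice involves only $b$ and $J$, as required.

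Now (14) and (15) yield $\sum_k\ln V(p^k)\ge(A-1)/3-4\ge\Gamma$. ∎

## V. Main Results

We begin with a small system for which no minimum dwell time ensures stability.

**Theorem 2.** *Take the cooperative two-way path on agents $1,2,3,4$, with unit gains. Form four modes by omitting, in turn, the edge $2\to3$, $2\to1$, $3\to2$ or $3\to4$. Visit them cyclically in this order, each for time $\tau$, with $\Phi_l=0$. For all sufficiently large $\tau$, system (4) has a solution with $\bar e\not\equiv0$ and*
$$e(t+4\tau)=\lambda(\tau)e(t),\qquad \lim_{\tau\to\infty}\lambda(\tau)=3+2\sqrt2 .$$

*Proof.* Every mode contains a spanning tree, so Lemma 1 applies. Let $m_n$ be the sum of the states of the edges present between $n$ and $n+1$. It is constant while both edges are present, and it is unchanged when a missing edge is created.

At equilibrium, every agent's incoming states sum to the same value $v$. In the first mode, summing over $\{3,4\}$ and over $\{1,2\}$ gives $m_3=2v=m_1+m_2$. In the second, agent 1 has no incoming edge, so $v=0$ and $m_1+m_2+m_3=0$. The other modes are mirror images. As $\tau\to\infty$, the four modes thus perform the updates
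$$m_2\leftarrow m_3-m_1,\quad m_1\leftarrow-m_2-m_3,\quad m_2\leftarrow m_1-m_3,\quad m_3\leftarrow-m_1-m_2 .$$
One period multiplies $(m_1,m_3)^\top$ by $\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$, whose eigenvalues are $3\pm2\sqrt2$.

The limiting period map has rank at most $\dim\mathcal N=2$, so these are simple eigenvalues of it. The larger one persists as a real eigenvalue for large $\tau$. Jumps do not increase $|e|$, so the corresponding growing solution cannot have $\bar e\equiv0$. ∎

To use Theorem 1 at finite dwell times, we need the following approximation.

**Lemma 5.** *In the setting of Lemma 1, let $\{\Xi_k\}$ be coordinate projections such that each $\Pi\Xi_k$ is injective on $\mathcal N\neq\{0\}$. For all $R,\theta>0$ there is $\tau_0$ with the following property. If $\Phi_l=0$, all intervals have length at least $\tau_0$, and $|e(0)|\le R|\Pi e(0)|$, then $P_l:=\Pi e(t_l^+)$ satisfies*
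$$|P_l-\Pi\Xi_{k_l}P_{l-1}|\le\theta|P_{l-1}|\qquad\text{for all }l\ge1. \tag{16}$$
*Moreover, $|e(t_l^+)|$ is bounded by a constant times $|P_l|$.*

*Proof.* Choose $c\in(0,1)$ with $|\Pi\Xi_kp|\ge2c|p|$ on $\mathcal N$. We may assume $\theta\le c$ and $R\ge2/c$. Choose $\tau_0$ so that $|\exp(-tL_e)-\Pi|\le\theta/(R|\Pi|)$ for $t\ge\tau_0$.

If $|e(t_{l-1}^+)|\le R|P_{l-1}|$, then $|e(t_l^-)-P_{l-1}|\le\theta|P_{l-1}|/|\Pi|$. This gives (16) and $|P_l|\ge c|P_{l-1}|$. It also gives $|e(t_l^+)|\le2|P_{l-1}|\le R|P_l|$, which closes the induction. ∎

Our main result is the following.

**Theorem 3.** *For every $b\ge2$ and $\Gamma>0$ there is $N_0$ such that each network satisfying Assumption 1 with $N\ge N_0$ has a constant $\tau_0$ with the following property. Under random renewals at any deterministic instants with $t_{l+1}-t_l\ge\tau_0$, almost surely*
$$\liminf_{l\to\infty}\frac Ml\ln|e(t_l^-)|\ge\Gamma,\qquad \limsup_{l\to\infty}\frac Ml\ln|\bar e(t_l^+)|\ge\Gamma . \tag{17}$$
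*This holds in each of the following cases.*

*(i) All $\varphi_l$ vanish, and $e(0)$ is a nonzero equilibrium or lies outside a set of Lebesgue measure zero.*

*(ii) The $\varphi_l$ are independent of one another and of the renewed edges, $\varphi_1$ has a density, and $e(0)$ is any fixed vector.*

*Proof.* First let $\varphi_l=0$ and $0<|e(0)|\le R|\Pi e(0)|$, where $R=\max\{1,\max_k1/|q_k|\}$. This covers nonzero equilibria and all vectors $\mathbf 1_k$.

Take $V$ from Theorem 1, with $2\Gamma+1$ in place of $\Gamma$. By homogeneity and compactness, there is $\theta>0$ for which (16) implies
$$|\ln V(P_l)-\ln V(\Pi\Xi_{k_l}P_{l-1})|\le1/M .$$
Take $\tau_0$ from Lemma 5. The increments of $\ln V(P_l)$ are then uniformly bounded. By (8), their conditional means given $k_1,\dots,k_{l-1}$ are at least $2\Gamma/M$. The strong law for martingales with bounded increments gives
$$\liminf_{l\to\infty}\frac Ml\ln|P_l|\ge\Gamma\quad\text{almost surely}. \tag{18}$$

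Now let $Y_l$ be a sequence satisfying (18), and let $X_l$ be any sequence. The set of $s\in\mathbb R$ with $|X_l+sY_l|<|Y_l|/l^2$ has measure at most $2/l^2$. By Borel–Cantelli, $X_l+sY_l$ satisfies (18) for almost every $s$.

Solutions of (4) are affine in the initial state and in $\varphi_1$. In case (i), apply this observation along lines parallel to a fixed nonzero equilibrium. In case (ii), take $s=\varphi_1$ and let $Y_l$ be the projection of the homogeneous solution starting from $\mathbf 1_{k_1}$ at $t_1$. Fubini's theorem gives (18) in both cases.

Since $\Pi e(t_l^-)=P_{l-1}$, the first inequality in (17) follows. For the second, a jump of size $\kappa$ in $e_k$ changes $\Pi e$ by $\kappa q_k$ and $\bar e_k$ by $\kappa(1-\Pi_{kk})$. By (2) and boundedness of the flow,
$$|P_l-P_{l-1}|\le\text{const}\cdot\big(|\bar e(t_l^+)|+|\bar e(t_{l-1}^+)|\big).$$
A smaller growth rate of $\bar e$ would therefore contradict (18). ∎

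**Remark 1.** Case (ii) includes $e(0)=0$ with arbitrarily small bounded noise on new edges. The value of $N_0$ produced by the proof is extremely large, and $\tau_0$ depends on the network. Section VI gives an explicit mean-square threshold.

Departures and arrivals of agents can produce the same instability.

**Corollary 1.** *Let $\mathcal G$ be cooperative and satisfy Assumption 1, with $N$ sufficiently large in terms of $b$ and $\Gamma$. Insert a relay agent on every edge, and use unit gains. At each deterministic instant $t_l$, an independent, uniformly chosen relay is replaced by a newcomer whose two edges start with zero error. For all sufficiently long dwell times and almost every initial state, the first inequality in (17) holds almost surely.*

*Proof.* Use hats for the enlarged network, and let $\Sigma$ add the two edge states at each relay. Give $\mathcal G$ the weights $\mu_i=1+d_i\le10b$, where $d_i$ is the in-degree of $i$.

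At an equilibrium $p$ of the enlarged network, every relay's incoming edge has the common value $v$. Thus $H\Sigma p=v\mu$, and $\Sigma$ maps $\hat{\mathcal N}$ bijectively onto $\mathcal N$. It also maps $\operatorname{range}\hat B$ into $\operatorname{range}B$. Hence $\Sigma\hat\Pi=\Pi\Sigma$.

Replacing relay $k$ satisfies $\Sigma\hat\Xi_k=\Xi_k\Sigma$. The proof of Theorem 3 now applies with the function $V\circ\Sigma$ and with $10b$ in place of $b$. ∎

We turn to stability. No connectivity or balance assumption is needed, so any number of leader groups is allowed.

**Theorem 4.** *Let $\mathcal G$ be any signed digraph with unit gains. Renew its edges by independent Poisson clocks of rate $1/\tau$. Suppose that a renewal of edge $k$ at time $t$ assigns it the value $\varphi_k(t)$, where $\varphi_k$ is predictable and $|\varphi_k|\le\delta$. Define*
$$G=\big(L+\tfrac2\tau I\big)^{-1},\qquad \rho=\tfrac12+\max_ks_kG_{j_ki_k}.$$
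*If $\rho<1$, then for every initial state and every edge $k$,*
$$\limsup_{t\to\infty}\mathbb E[e_k(t)^2]\le\frac{4d(1+d\tau)^3}{(1-\sqrt\rho)^2}\,\delta^2 . \tag{19}$$
*Moreover:*

*(a) Always $\rho\le\frac12+\frac{\tau^2}{4(1+\tau)}$, so $\rho<1$ whenever $\tau<1+\sqrt3$.*

*(b) If $\mathcal G$ is acyclic, then $\rho=\frac12$ for every $\tau$.*

*(c) If $L=L^\top\ge I$, then $\rho\le\frac12+\frac{\tau}{2(\tau+2)}<1$ for every $\tau$.*

*Proof.* Put $\lambda=2/\tau$, $S(t)=\exp(-t/\tau)\exp(-tL_e)$, and
$$T_{k'k}=\frac1\tau\int_0^\infty S(t)_{k'k}^2\,dt .$$
We have $\exp(-tL_e)=I-B\int_0^t\exp(-rL)\,dr\,H$ and $|\exp(-rL)|_\infty\le1$. Hence $|S(t)|_\infty\le(1+2dt)\exp(-t/\tau)$.

Let $\bar L$ be the Laplacian with all signs made positive. Fix a node $a$ and define
$$\pi^\top=\mathbf 1_a^\top(\bar L+\lambda I)^{-1}\ge0,\qquad |y|_\pi^2=\sum_k\pi_{i_k}y_k^2 .$$
Since $\pi^\top\mathbf 1=1/\lambda$ and $\pi_a\ge1/(d+\lambda)$, we have $|\mathbf 1|_\pi^2\le d(1+d\tau)\pi_a$.

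For any node vector $f$, with $f^2$ taken entrywise,
$$|Bf|_\pi^2=2\sum_i\pi_if_i(Lf)_i-\pi^\top\bar Lf^2 .$$
Apply this to $f(t)=\int_0^t\exp(-rL)\mathbf 1_{i_k}dr$, for which $Lf=\mathbf 1_{i_k}-\dot f$. We obtain the energy identity
$$|\exp(-tL_e)\mathbf 1_k|_\pi^2=\pi_{i_k}(1+2s_kf_{j_k})-\pi^\top\Big(\frac{d}{dt}+\bar L\Big)f^2 .$$
Multiplying by $\exp(-\lambda t)/\tau$ and integrating by parts gives
$$\sum_{k'}\pi_{i_{k'}}T_{k'k}=\pi_{i_k}\big(\tfrac12+s_kG_{j_ki_k}\big)-\frac1\tau\int_0^\infty\exp(-\lambda t)f_a^2\,dt\le\rho\,\pi_{i_k}. \tag{20}$$

Let $\tilde n_k$ be the compensated clock of edge $k$. Variation of constants yields
$$e(t)=S(t)e(0)+\frac1\tau\int_0^tS(t-r)\varphi(r)\,dr+\sum_k\int_0^tS(t-r)\mathbf 1_k\big(\varphi_k(r)-e_k(r^-)\big)\,d\tilde n_k(r).$$
Let $y_k$ be the supremum of $\mathbb E[e_k(t)^2]^{1/2}$ over a finite horizon. It is finite because jumps cannot increase $\max\{|e|_\infty,\delta\}$. The Itô isometry gives
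$$y_{k'}\le\gamma+\Big(\sum_kT_{k'k}(y_k+\delta)^2\Big)^{1/2},\qquad \gamma=\sup_t|S(t)e(0)|_\infty+(1+2d\tau)\delta .$$
By (20),
$$|y|_\pi\le\frac{\gamma+\delta}{1-\sqrt\rho}\,|\mathbf 1|_\pi .$$
As $a$ and the horizon are arbitrary, all second moments are bounded. By the reverse Fatou lemma, the same inequalities hold for the upper limits, with $\gamma=(1+2d\tau)\delta$. Taking $a=i_k$ proves (19).

For (a), fix $i=i_k$ and let $g=(\bar L+\lambda I)^{-1}\mathbf 1_i$. The Neumann series gives $|G_{ji}|\le g_j$. Put $g_*=\max_{j\ne i}g_j$, and assume $g_*>0$, since otherwise there is nothing to prove. The equation at a node $j\ne i$ attaining $g_*$ gives $g_i-g_*\ge\lambda g_*$. The equation at $i$ then gives
$$1\ge\lambda g_i+g_i-g_*\ge\lambda(\lambda+2)g_* ,$$
which is (a).

For (b), there is no directed path from $i_k$ to $j_k$, so $G_{j_ki_k}=0$. For (c), $G$ is symmetric with spectrum in $[0,\tau/(\tau+2)]$. Its off-diagonal entries have modulus at most half the length of this interval. ∎

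**Remark 2.** Theorem 4 bounds the edge errors, and hence the control inputs. It does not assert that the offsets stay near their initial values.

## VI. Examples

The following test locates the onset of mean-square instability in familiar networks. We write $L^+$ for the pseudoinverse of $L$.

**Proposition 1.** *Let $\mathcal G$ be cooperative, strongly connected and degree-balanced, with unit gains. Consider random renewals with $\varphi_l=0$ at deterministic instants with sufficiently long dwell time. If $L^+_{j_ki_k}<1/2$ for all $k$, then $\mathbb E|e(t_l^+)|^2$ decays exponentially from every initial state. If $L^+_{j_ki_k}>1/2$ for all $k$, it grows exponentially from every nonzero equilibrium.*

*Proof.* Here $q_k=\mathbf 1_k-BL^+\mathbf 1_{i_k}$ and $B^\top B=L+L^\top$, so $|q_k|^2=1+2L^+_{j_ki_k}$. Using $\sum_kp_kq_k=p$,
$$\frac1M\sum_k|p^k|^2=|p|^2+\frac1M\sum_k\big(2L^+_{j_ki_k}-1\big)p_k^2 .$$
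Apply Lemma 5 with small $\theta$. In the stable case it covers the initial states $\mathbf 1_k$, and hence all initial states by linearity. ∎

*Rings.* For the two-way ring, $L^+_{j_ki_k}=(N-1)(N-5)/(12N)$. Slow random renewal is thus mean-square stable for $3\le N\le11$ and unstable for $N\ge12$.

*Dimension.* Large cooperative square tori diverge almost surely under slow renewal, by Theorem 3. For cubic tori, $L^+_{j_ki_k}=L^+_{ii}-(N-1)/(6N)$, and $L^+_{ii}$ converges to the lattice Green function value $0.2527\ldots$ [22]. Large cubic tori are therefore stable under slow renewal. In particular, item 3 of Assumption 1 cannot be replaced by its three-dimensional analogue.

*Antagonism.* On a square torus of even side, make the vertical links of every second column negative. The horizontal and vertical adjacency matrices then anticommute, so their sum has norm at most $2\sqrt2$. Hence $L\ge(4-2\sqrt2)I\ge I$. By Theorem 4(c), this network is stable at every size and every Poisson rate.

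*A local remedy.* On a fixed SB digraph with a spanning tree, change the renewal rule so that the receiver sets all its incoming errors to their previous mean. This leaves $u=-D^{-1}He$ unchanged and does not increase $|e|_\infty$. Since $\dot u=-Lu$, the derivative $\dot e=Bu$ is integrable. The edge states then remain bounded under every renewal schedule.

## VII. Conclusion

When edges store offsets, a minimum dwell time does not guarantee stability of edge-based agreement on digraphs. In large, strongly connected, structurally balanced two-dimensional networks made of short cycles, slow random renewals cause exponential divergence almost surely. Fast Poisson renewals, in contrast, give size-independent mean-square bounds on all signed digraphs with unit gains and bounded in-degree. Open problems include realistic size thresholds for almost sure divergence, and the random replacement of agents that have several incoming edges.
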